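\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sign}{\operatorname{sign}}

\title{The Complexity of Distributionally Robust Multimodal Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study multimodal learning when each modality moves within its own $\chi^2$ ball and the copula stays fixed, a model proposed by Yang and Ma. This ambiguity set is not convex. We determine the complexity of its worst-case risk for every analytic loss. There are three cases, decided by the signs of the mixed second derivatives. For squared error, with budgets imposed on average or through penalties, the risk has a fully polynomial approximation scheme if the predictor is a sum of unimodal scores, and is NP-hard for every other predictor. Thus additive late fusion is exactly the tractable architecture. With hard budgets the risk is NP-hard already for linear regression on two modalities. We also show that a linear head on $K$ modalities can be trained to within $\varepsilon$ of the global robust optimum, under an arbitrary unknown copula, from $O(\varepsilon^{-2}\log K)$ labeled samples and in time nearly linear in $K$. The dependence on $1/\varepsilon$ is polynomial for average budgets and exponential for hard budgets.
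\end{abstract}

\section{Introduction}

The inputs of a multimodal predictor come from different instruments, and each instrument drifts in its own way. Yang and Ma \cite{YM} model this by distributionally robust optimization (DRO). Every modality has a scalar embedding and a $\chi^2$ budget, and the copula joining the modalities does not change. They ask why a modality-aware treatment is fundamentally different from merging all features, and they seek the answer in computational complexity.

Their comparison concerns the cost of non-robust fitting. For the robust risk they substitute a joint $\chi^2$ ball, whose radius comes from an expansion with the higher-order terms dropped. The resulting closed form is not an upper bound: in Section~\ref{sec:examples} it is below $0.1$ while the true risk is close to $1$. The true ambiguity set is not convex, so the usual duality theory \cite{KSW} does not solve the problem. The closest results concern independent coordinates in Wasserstein balls. There, Chaouach, Oomen and Boskos \cite{COB} obtain exact reformulations for losses that are sums or products of univariate functions. Kharitenko et al.\ \cite{KFT} give a hierarchy of relaxations for i.i.d.\ coordinates that converges for concave losses. Ren, Byun and Wilder \cite{RBW} approximate a related nonconvex problem by submodular maximization. In the opposite model, where the marginals are fixed and the dependence is uncertain, the ambiguity set is convex \cite{GK}, and supermodular losses are known to be tractable \cite{ADSY,NPR}. We know of no earlier polynomial-time guarantee or complexity classification for marginal shifts under a general fixed copula.

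Our main result is such a classification (Theorem~\ref{thm:main}). It gives a precise answer to the question of Yang and Ma: for squared error and average budgets, the robust risk is tractable if and only if the predictor adds up unimodal scores, unless $\mathrm P=\mathrm{NP}$ (Corollary~\ref{cor:late}). On the tractable side we find a concave reformulation with no relaxation gap. It leads to training algorithms with global guarantees that need no assumption on the copula (Theorems~\ref{thm:eval} and~\ref{thm:train}).

The algorithms use the theory of submodular functions on products of chains \cite{Edm,Ish,Bach}. Staib and Jegelka \cite{SJ} applied that theory to a nonconvex robust problem with uncertain parameters, and Weller and Jebara \cite{WJ} applied it to a variational objective. Sign frustration as the boundary of tractability is familiar from valued constraint satisfaction \cite{CCJK}. There, an instance may apply a cost function to any variables it likes. Here the loss is applied once, to as few as two modalities, and the instance has to be encoded in a copula. Our two main steps are to find the lattice structure of copula-preserving shifts and to construct this encoding.

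Section~2 sets up the problem and states the classification. Section~3 presents the algorithms for many modalities. Section~4 works through examples, and Section~5 concludes. All proofs are in the Appendix.

\section{A Framework for Computing the Robust Risk}

\subsection{Problem Setup and Formulation}

The encoders are fixed. Let $Z=(Z_1,\dots,Z_K)\in[0,1]^K$ be the embeddings, $Y$ the label, and $P$ their nominal law. The marginal $P_k$ of $Z_k$ has a continuous distribution function $F_k$. The ranks $U_k=F_k(Z_k)$ are uniform, and their joint law is the copula.

A \emph{shift} is a tuple $Q=(Q_1,\dots,Q_K)$ of laws on $[0,1]$. Let $q_k$ be the left-continuous quantile function of $Q_k$. The vector $(q_k(U_k))_k$ has marginals $Q_k$ and the nominal copula. Its risk is
\[
L(Q)=\E\,\ell\big(q_1(U_1),\dots,q_K(U_K),Y\big),
\]
where $\ell(z,y)$ is the loss of the predictor at $(z,y)$. This covers both types of shift considered in \cite{YM}. As written, the measurements drift and each sample keeps its label. For covariate shift with $P_{Y|Z}$ fixed, take $\ell$ to be the conditional risk given $Z=z$, which does not depend on $y$.

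\begin{assumption}[Normalization]\label{as:lip}
There are $a_k\ge0$ with $\sum_k a_k\le1$ such that $|\ell(z,y)-\ell(z',y)|\le\sum_k a_k|z_k-z'_k|$ for all $z,z',y$.
\end{assumption}

For positive budgets $\rho_k$ and penalties $\lambda_k$, define
\begin{align*}
r(\rho)&=\sup\{L(Q):\ \chi^2(Q_k\|P_k)\le\rho_k\text{ for all }k\},\\
\bar r(\rho)&=\sup\{\E L(Q):\ Q\text{ random},\ \E\,\chi^2(Q_k\|P_k)\le\rho_k\text{ for all }k\},\\
\Phi(\lambda)&=\sup_Q\Big\{L(Q)-\sum_k\lambda_k\,\chi^2(Q_k\|P_k)\Big\}.
\end{align*}
Random shifts take finitely many values. The definitions involve only the law of $(U,Y)$ and the marginals $P_k$, so they also make sense for atomic $P_k$ once the law of $(U,Y)$ is specified.

The \emph{hard-budget} risk $r$ is the worst case over the ambiguity set of \cite{YM}. In the \emph{average-budget} risk $\bar r\ge r$, every deployment environment has the nominal copula, and the budgets hold on average over environments. The \emph{penalized} risk $\Phi$ is the Lagrangian form common in robust training \cite{SND}. An $\varepsilon$-maximizer for $\Phi$ is also an $\varepsilon$-maximizer for $r$ at the budgets it spends.

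\subsection{Why Late Fusion?}

In this subsection $K$, a finite label set and the loss are fixed. Each $\ell(\cdot,y)$ is real analytic near $[0,1]^K$, and can be evaluated at a rational point to accuracy $\varepsilon$ in time polynomial in the length of the point and $1/\varepsilon$. Assumption~\ref{as:lip} then holds after rescaling.

The input consists of $\varepsilon$, the budgets or penalties, and $P$, given as a finite mixture of labeled uniform laws on boxes. All data are rational. A risk is \emph{tractable} if a deterministic algorithm computes it within $\pm\varepsilon$ in time polynomial in the input length and $1/\varepsilon$. It is \emph{NP-hard} if this task is NP-hard under Turing reductions with $1/\varepsilon$ polynomially bounded.

\begin{definition}
The loss is \emph{separable} if $\partial_i\partial_k\ell\equiv0$ for all $i\ne k$. It is \emph{balanced} if there are functions $\sigma_k:(0,1)\to\{-1,1\}$ such that
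\[
\sigma_i(z_i)\,\sigma_k(z_k)\,\partial_i\partial_k\ell(z,y)\ge0
\qquad\text{for all }i\ne k,\ z\in(0,1)^K\text{ and }y.
\]
\end{definition}

\begin{theorem}[Classification]\label{thm:main}
The complexity of the three risks is as follows.
\begin{center}
\begin{tabular}{llcc}
\toprule
&Loss & $r$ & $\bar r$ and $\Phi$\\
\midrule
(i)&separable & tractable & tractable\\
(ii)&balanced, not separable & NP-hard & tractable\\
(iii)&not balanced & NP-hard & NP-hard\\
\bottomrule
\end{tabular}
\end{center}
The hardness statements need only that $\ell$ is twice continuously differentiable.
\end{theorem}

\begin{corollary}[Additive late fusion]\label{cor:late}
Let $\ell(z,y)=(h(z)-y)^2$, where the head $h$ is analytic and can be evaluated as above. If $h(z)=\sum_k h_k(z_k)$, then $\bar r$ and $\Phi$ are tractable for every finite set of rational labels, while $r$ is NP-hard as soon as two of the $h_k$ are nonconstant. For every other $h$ there are two labels for which all three risks are NP-hard.
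\end{corollary}

The scores $h_k$ need not be convex, concave or monotone. The distinction is also specific to modality-wise shifts. For a joint $\chi^2$ ball, the worst-case risk is given by a one-dimensional convex dual, whatever the architecture \cite{KSW}.

\section{Computing and Minimizing the Worst-Case Risk}

We now let $K$ grow, drop smoothness, and allow arbitrary labels. Recall that $f$ is supermodular if $f(z\vee z')+f(z\wedge z')\ge f(z)+f(z')$. Call the loss \emph{oriented} if there are constant signs $\sigma_k$ such that every $\ell(\cdot,y)$ is supermodular when coordinate $k$ is ordered by $\sigma_kz_k$. Any convex loss of a sum of monotone unimodal scores is oriented. Running times in this section count an evaluation of the loss or a subgradient as one operation, and suppress a factor polynomial in the bit length of individual numbers.

We describe a shift by the displacement of its distribution function. Split $[0,1]$ into $I_1=[0,1/m]$ and $I_j=((j-1)/m,j/m]$ for $2\le j\le m$. Put $p_{kj}=P_k(I_j)$ and $\tau_{kj}=F_k(j/m)$. The displacement of $Q_k$ is $d_{kj}=\tau_{kj}-Q_k[0,j/m]$ for $1\le j<m$, with $d_{k0}=d_{km}=0$. Define
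\[
c_k(d)=\sum_{j=1}^m c_{kj}(d_{k,j-1}-d_{kj}),\qquad
q_k^d(u)=\frac1m\Big(1+\sum_{j=1}^{m-1}\mathbf 1\{u>\tau_{kj}-d_{kj}\}\Big).
\]
Here $c_{kj}(e)=e^2/p_{kj}$ for $e\ge-p_{kj}$ and $c_{kj}(e)=\infty$ otherwise. If $p_{kj}=0$, then $c_{kj}$ is zero at $0$ and infinite elsewhere. Each $c_{kj}$ is convex. Let $\mathcal D_k$ be the set of displacements of modality $k$ with finite cost and entries in $m^{-2}\mathbb Z$. These entries lie in $[-1,1]$. Put $L_m(d)=\E\,\ell(q^d(U),Y)$.

\begin{lemma}[Rounding within budget]\label{lem:round}
Replacing $Q$, $\chi^2$ and $L$ by $d\in\prod_k\mathcal D_k$, $c_k$ and $L_m$ changes each of $r$, $\bar r$ and $\Phi$ by at most $2/m$.
\end{lemma}

We call the new problems the \emph{grid problems}. Let $\mathcal X_k$ be the following polytope. A point $x_k$ specifies, for each $j$, a law of the pair $(d_{k,j-1},d_{kj})$ on grid values of finite cost. Neighboring laws agree on their common coordinate, and the total expected cost is at most $\rho_k$. There are $O(m^5)$ variables.

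For a rank $u$, let $\pi_{kj}(u)$ be the probability under $x_k$ that $u>\tau_{kj}-d_{kj}$. It is linear in $x_k$ and nonincreasing in $j$. For $x\in\prod_k\mathcal X_k$ put
\[
R(x)=\E\Big[\max_{\mu}\int\ell(z,Y)\,d\mu(z)\Big],
\]
where $\mu$ ranges over laws on $\{1/m,\dots,1\}^K$ with $\mu(z_k>j/m)=\pi_{kj}(U_k)$. This relaxation lets the adversary coordinate the modalities differently for every sample. For an oriented loss, that freedom gains nothing.

\begin{lemma}[Hidden concavity]\label{lem:concave}
Let $\ell$ be oriented and let $(U,Y)$ have any law. Then $R$ is concave, and $\max R$ is the value of the average-budget grid problem. More precisely, let $d^\omega_{kj}$ be the $\omega$-quantile of $d_{kj}$ under $x_k$ if $\sigma_k=1$, and its $(1-\omega)$-quantile if $\sigma_k=-1$. Then
\[
\int_0^1c_k(d^\omega)\,d\omega\le\rho_k,\qquad \int_0^1L_m(d^\omega)\,d\omega=R(x).
\]
If the law has $N$ atoms, an $\varepsilon$-maximizer of $R$ can be found in $NK\log(2K)\,\poly(m,1/\varepsilon)$ operations.
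\end{lemma}

\begin{theorem}[Evaluation under any copula]\label{thm:eval}
Let $\ell\in[0,1]$ be oriented and satisfy Assumption~\ref{as:lip}, with known $\sigma_k$ and $a_k$. Given the functions $F_k$ and samples from $P$, one can compute $\bar r(\rho)$ within $\varepsilon$, together with an $\varepsilon$-optimal random shift, with probability $1-\delta$ in time $\poly(K,1/\varepsilon,\log(1/\delta))$.
\end{theorem}

The computed shift has a simple form. One number $\omega$ describes the environment, and every modality moves monotonically with it. A stress test therefore needs only a one-parameter family of environments, however complicated the copula is.

We turn to training, with both the copula and the marginals unknown. Let $\ell_w(z,y)=\varphi(\langle w,z\rangle,y)$ with $\|w\|_1\le1$. We assume that $\varphi$ is convex and $1$-Lipschitz in its first argument and that $|\varphi(0,y)|\le1$. This includes the hinge and logistic losses and, after rescaling, squared error with bounded labels. Write $r_w$ and $\bar r_w$ for the robust risks of $\ell_w$.

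\begin{theorem}[Global robust training]\label{thm:train}
Suppose we have $O(\varepsilon^{-2}\log 2K)$ labeled samples from $P$. Suppose we also have, independently, a sorted list of $O((1+\max_k\rho_k)^2\varepsilon^{-4}\log2K)$ unlabeled samples from each $P_k$. Then:
\begin{enumerate}
\item[(a)] In $K\,\poly(\log 2K,1/\varepsilon)$ operations one can find $\hat w$ with $\E\,\bar r_{\hat w}\le\min_w\bar r_w+\varepsilon$.
\item[(b)] In $K\,\poly(\log2K)\exp(O(\varepsilon^{-3}\log(2/\varepsilon)))$ operations one can find $\hat w$ with $\E\,r_{\hat w}\le\min_w r_w+\varepsilon$.
\end{enumerate}
The same resources suffice to evaluate $\bar r_w$ and $r_w$, respectively, at a given $w$ with expected error at most $\varepsilon$.
\end{theorem}

The number of labels has the order used for non-robust learning over the $\ell_1$ ball, and does not depend on the budgets. The unlabeled samples need not be paired across modalities. By Theorem~\ref{thm:main}(ii), evaluation in (b) cannot be made polynomial in $1/\varepsilon$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For heads with interactions, even constant accuracy is out of reach.

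\begin{prop}\label{prop:early}
There is a constant $\varepsilon_0>0$ such that, when $K$ and a quadratic head are part of the input, approximating $r$ or $\bar r$ within $\varepsilon_0$ is NP-hard. This holds for squared error under Assumption~\ref{as:lip}, with independent modalities and all $\rho_k=1$.
\end{prop}

\begin{remark}
The identities and error bounds in Lemmas~\ref{lem:round} and~\ref{lem:concave} use only data processing and the fact that $c_{kj}$ is convex with its minimum at zero. They hold for every $f$-divergence. For upper and lower bounds on $dQ_k/dP_k$, the cost takes only the values $0$ and $\infty$. Hard and average budgets then coincide, and Theorem~\ref{thm:eval} solves the hard-budget problem.
\end{remark}

\section{Examples}\label{sec:examples}

\paragraph{The risks differ.} Take ten independent modalities, each uniform on $[0,\zeta]\cup[1-\zeta,1]$, with $\ell=\prod_kz_k$ and a common budget $\rho\le1$. As $\zeta\to0$, the risk $r$ tends to $((1+\sqrt\rho)/2)^{10}$. At $\rho=1$ this is $1$, while the closed form $\E\ell+(\sum_k\rho_k)^{1/2}\mathrm{Var}(\ell)^{1/2}$ of \cite{YM} tends to a limit below $0.1$. At $\rho=1/4$ the limit of $r$ is about $0.056$. The limit of $\bar r$ is at least $1/4$, since the adversary can spend budget $1$ with probability $1/4$.

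\paragraph{Standard models.} Linear and binary logistic regression have $\partial_i\partial_k\ell=\varphi''w_iw_k$, so they fall in case (ii) when two weights are nonzero. Under covariate shift, a homoscedastic linear model has conditional risk $\langle w-w^*,z\rangle^2$ plus a constant. It falls in case (ii) when $w-w^*$ has two nonzero entries.

The bilinear head $z_1z_2$ with squared error and labels $\{0,1\}$ has $\partial_1\partial_2\ell=4z_1z_2-2y$. This takes both signs at the same point, so the model is in case (iii). Three-class softmax with one logit per modality is also in case (iii). Its three mixed derivatives are negative, and no three signs can be pairwise opposite.

\section{Conclusion}

Under modality-wise shifts with a fixed copula, the signs of the interactions in the loss decide whether the worst-case risk can be computed efficiently. For squared error they single out additive late fusion, and linear heads can be trained to global robust optimality. Our lower bounds for fixed $K$ use irregular copulas and inverse-polynomial accuracy, so they leave room for faster algorithms under smooth dependence. The training theorem concerns fixed encoders and shifts that preserve labels. We have not optimized the exponents of $1/\varepsilon$ or tested the algorithms numerically.

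\appendix

\section{Technical Proofs: Algorithms}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Let $Q_k$ have finite divergence and displacement $d_k$. Data processing gives $c_k(d)\le\chi^2(Q_k\|P_k)$, with equality if $dQ_k/dP_k$ is constant on each $I_j$. Every displacement of finite cost arises from such a law. Moreover, $q_k^d(u)$ is the right endpoint of the cell containing $q_k(u)$. Hence $|L(Q)-L_m(d)|\le1/m$.

It remains to round $d$. The increments $e_j=Q_k(I_j)-p_{kj}$ sum to zero. Round each toward zero to a multiple of $m^{-2}$. The positive total and the negative total each lose at most $1/m$. Shrink entries on the larger side, in steps of $m^{-2}$, until the totals agree. Both have now lost the same amount, at most $1/m$, so every partial sum has changed by at most $1/m$. Each new increment lies between $0$ and $e_j$. Thus the new displacement $d'_k$ belongs to $\mathcal D_k$, has no larger cost, and satisfies
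\[
\int_0^1|q_k^d-q_k^{d'}|\,du\le\frac1m\sum_j|d_{kj}-d'_{kj}|\le\frac1m .
\]
Assumption~\ref{as:lip} gives the claim. For a random shift, round each realization.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:concave}]
\textbf{Step 1: The greedy inequality} \cite{Edm,Bach}. Let $f$ be supermodular on a product of finite chains, and let $z^0<\dots<z^M$ be a maximal chain. Step $i$ raises one coordinate by one level. Say that $z$ contains step $i$ if its coordinate is at or above the new level. Then
\begin{equation}\label{eq:greedy}
f(z)-f(z^0)=\sum_i\big[f(z\wedge z^i)-f(z\wedge z^{i-1})\big]
\le\sum_{i:\ z\text{ contains step }i}\big[f(z^i)-f(z^{i-1})\big].
\end{equation}
Indeed, the terms for other steps vanish, and for a contained step we apply supermodularity to $z\wedge z^i$ and $z^{i-1}$. The right side is a sum of univariate functions of $z$, and equality holds on the chain. A comonotone coupling is supported on some maximal chain. It therefore maximizes $\E f$ among all couplings with its marginals.

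\textbf{Step 2: Exactness.} The function $(s,t)\mapsto-c_{kj}(s-t)$ is supermodular because $c_{kj}$ is convex. The pair $(d^\omega_{k,j-1},d^\omega_{kj})$ is comonotone and has the marginals prescribed by $x_k$. By Step~1, its expected cost is at most the expected cost under $x_k$. Infinite costs are covered by approximating $c_{kj}$ from below by finite convex functions. This proves the budget inequality, and shows that $d_k^\omega\in\mathcal D_k$ almost surely.

Fix $(u,y)$. The event $q_k^{d^\omega}(u_k)>j/m$ is the event $u_k>\tau_{kj}-d^\omega_{kj}$, which has probability $\pi_{kj}(u_k)$. Also, each $\sigma_kq_k^{d^\omega}(u_k)$ is nondecreasing in $\omega$. By Step~1, the law of $q^{d^\omega}(u)$ attains the maximum in the definition of $R$. This holds for all $(u,y)$ with the same family $d^\omega$, so $\int L_m(d^\omega)\,d\omega=R(x)$.

Conversely, the pair marginals of any feasible random $d$ form a point $x$ with $\E L_m(d)\le R(x)$. Concavity follows by mixing couplings.

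\textbf{Step 3: Optimization.} For each atom $(u,y)$, sorting $K(m-1)$ probabilities gives a maximal chain that supports the comonotone coupling. Along it, \eqref{eq:greedy} gives a majorant
\[
\ell(z,y)\le\text{const}+\sum_{k,j}\psi_{kj}\mathbf 1\{z_k>j/m\},\qquad|\psi_{kj}|\le a_k/m,
\]
which is tight on the chain. Hence $R(x')\le R(x)+\E\sum_{k,j}\psi_{kj}(\pi'_{kj}(U_k)-\pi_{kj}(U_k))$. This is a supergradient whose $k$th block has entries of size at most $a_k/m$.

Discard modalities with $a_k=0$, and use the norm $\|x\|^2=\sum_ka_k\|x_k\|_2^2$. The squared diameter of $\prod_k\mathcal X_k$ is at most $2m$. The squared dual norm of the supergradient is $O(m^3)$. Projected supergradient ascent, in its dual-averaging form \cite{Bub}, therefore reaches accuracy $\varepsilon$ in $O(m^4/\varepsilon^2)$ steps, independently of $K$. Each step uses $N$ sorts, $O(NKm)$ loss evaluations, and $K$ separate Euclidean projections, each a convex quadratic program of size $\poly(m)$.
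\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eval}]
Take $m=\lceil1/\varepsilon\rceil$. There are at most $(2m^2+1)^{Km}$ grid displacements. By Hoeffding's inequality, $N=O(\varepsilon^{-2}(Km\log 2m+\log(1/\delta)))$ samples estimate all the values $L_m(d)$ within $\varepsilon$, with probability $1-\delta$. Apply Lemma~\ref{lem:concave} to the empirical law of $(U,Y)$ and Lemma~\ref{lem:round} to the true law. The total error is $O(\varepsilon)$, and we rescale $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:train}]
It suffices to obtain error $O(\varepsilon)$. Put $\rho_*=\max_k\rho_k$ and $m=\lceil1/\varepsilon\rceil$.

\textbf{Step 1: Unknown marginals.} Let $\hat P_k$ be the empirical law of the $k$th unlabeled sample, $\hat F_k$ its distribution function, and $\Delta=\max_k\|\hat F_k-F_k\|_\infty$. The Dvoretzky--Kiefer--Wolfowitz inequality and a union bound give $\E\Delta\le\varepsilon^2/(1+\rho_*)$.

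Given $Q_k$ with divergence $D<\infty$, put $S(u)=\int_0^u(dQ_k/dP_k)(F_k^{-1}(v))\,dv$. Then $Q_k$ has distribution function $S\circ F_k$, and $\int(S'-1)^2=D$. Let $\hat Q_k$ have distribution function $S\circ\hat F_k$. It is the image of the density $S'$ under $\hat F_k^{-1}$, so $\chi^2(\hat Q_k\|\hat P_k)\le D$. By Cauchy--Schwarz,
\[
\int_0^1|q_k-\hat q_k|\,du=\int_0^1|S\circ F_k-S\circ\hat F_k|\,dz\le\Delta+\sqrt{D\Delta}.
\]
The argument also works with $P_k$ and $\hat P_k$ exchanged. So, keeping the law of $(U,Y)$ fixed, we may replace the marginals by $\hat P_k$ at a cost of $\Delta+\sqrt{\rho_*\Delta}$, uniformly in $w$. For $\bar r$ this uses Jensen's inequality.

Pass to the grid by Lemma~\ref{lem:round}. Then replace $U_k$ by $\hat U_k=\hat F_k(Z_k)$. This costs at most $2\Delta$, because every nondecreasing $q:\mathbb R\to[0,1]$ satisfies $\int_0^1[q(u+\Delta)-q(u-\Delta)]\,du\le2\Delta$.

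\textbf{Step 2: Unknown copula.} Condition on the unlabeled data, and let $\hat\E$ average over the $N$ labeled samples. Each $q_k^d$ is an average of threshold indicators. After subtracting $\varphi(0,Y)$, symmetrization and contraction \cite{LT} give
\[
\E\sup_{w,d}\big|(\hat\E-\E)\varphi(\langle w,q^d(\hat U)\rangle,Y)\big|
\le\frac1{\sqrt N}+\frac4N\,\E\max_k\sup_t\Big|\sum_{i=1}^N\xi_i\mathbf 1\{\hat U_{ik}>t\}\Big|,
\]
where the $\xi_i$ are independent random signs. For each $k$ the supremum is bounded by the maximum modulus of a simple random walk of length $N$. This exceeds $v$ with probability at most $2e^{-v^2/2N}$. The right side is therefore $O(\sqrt{\log(2K)/N})=O(\varepsilon)$.

Let $V(w)$ be the value of the resulting empirical grid problem, with hard or average budgets. We have shown that it approximates the corresponding true risk, uniformly in $w$, with expected error $O(\varepsilon)$.

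\textbf{Step 3: The inner problem.} For average budgets, apply Lemma~\ref{lem:concave} with $a_k=|w_k|$ and $\sigma_k=\sign w_k$. Along a maximal chain the score is updated in one operation per step.

For hard budgets we use exhaustive sampling, as in \cite{AKK,Bar}. Assume $w\neq0$. Let $d^*$ be optimal and write $S^d=\langle w,q^d(\hat U)\rangle$. Draw $s=\lceil\varepsilon^{-2}\rceil$ indices $k_1,\dots,k_s$ independently with probabilities proportional to $|w_k|$, and put
\[
\tilde S=\frac{\|w\|_1}{s}\sum_{i=1}^s\sign(w_{k_i})\,q_{k_i}^{d^*}(\hat U_{k_i}).
\]
At each sample point this is unbiased for $S^{d^*}$, with variance at most $1/s$. Hence $\E\,\hat\E|\tilde S-S^{d^*}|\le\varepsilon$.

Enumerate the at most $(2m^2+1)^{ms}$ possibilities for $\tilde S$. For each, choose subgradients $v\in\partial\varphi(\tilde S,Y)$ at the sample points, and maximize $\hat\E[vS^d]$ subject to $c_k(d)\le\rho_k$ for all $k$. This splits into $K$ problems, each solved by enumerating $\mathcal D_k$. For the correct guess, the maximizer $d$ satisfies
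\[
\hat\E\varphi(S^d,Y)\ge\hat\E\big[\varphi(\tilde S,Y)+v(S^{d^*}-\tilde S)\big]\ge V(w)-2\hat\E|\tilde S-S^{d^*}|.
\]
The best candidate is thus feasible and has expected suboptimality at most $2\varepsilon$. This proves both evaluation claims.

\textbf{Step 4: The outer problem.} At the current $w_t$, Step~3 returns a feasible shift, possibly random. Its empirical risk $V_t(w)$ is convex in $w$, is at most $V(w)$ everywhere, and satisfies $\E[V(w_t)-V_t(w_t)]\le2\varepsilon$. It has a subgradient with entries in $[-1,1]$. For the shift $d^\omega$, this subgradient is computed in $O(NKm)$ operations by cumulative sums along the chains.

Exponentiated gradient on the $\ell_1$ ball has average regret at most $\varepsilon$ after $O(\varepsilon^{-2}\log2K)$ steps, against any such sequence of functions \cite{Bub}. Since $V$ is convex, the average iterate satisfies $\E V(\hat w)\le\min V+3\varepsilon$, conditionally on the data. Steps~1 and~2 complete the proof.
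\end{proof}

\begin{proof}[Proof of the tractability statements in Theorem~\ref{thm:main}]
By Lemma~\ref{lem:round} it suffices to solve the grid problems with $m=\lceil1/\varepsilon\rceil$ to accuracy $O(\varepsilon)$. Since $K$ is fixed and $P$ is a mixture of boxes, the law of $(q^d(U),Y)$ can be computed exactly in polynomial time.

\textbf{Separable losses and $r$.} Here $L_m(d)$ is a constant plus a sum of bounded functions of the individual $d_{kj}$. Round their values to multiples of $\varepsilon/(Km)$. For each $k$, run a dynamic program whose state is $j$, $d_{kj}$ and the accumulated value, and which stores the least accumulated cost. It has polynomially many states and yields the best value of cost at most $\rho_k$. A separable loss is balanced, so $\bar r$ and $\Phi$ are covered below.

\textbf{Balanced losses and $\Phi$.} If all mixed derivatives involving $k$ vanish, take $\sigma_k\equiv1$ and $T_k=\emptyset$. Otherwise fix $i$, $y$ and interior values of the other coordinates so that $z_k\mapsto\partial_i\partial_k\ell(z,y)$ is not identically zero. By analyticity it has a finite zero set $T_k\subset[0,1]$. Balance forces $\sigma_k$ to be constant on each component of $(0,1)\setminus T_k$.

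Call $(k,j)$ \emph{frozen} if $[j/m,(j+1)/m]$ meets $T_k$. The number of frozen indices is bounded by a constant. Every other index has a sign $\sigma_{kj}$, and consecutive unfrozen indices have the same sign. Let $H_k$ be the function on $\{1/m,\dots,1\}$ that starts at zero and has increments $\sigma_{kj}/m$ at unfrozen indices and zero at frozen ones. Tabulate
\[
\ell(z,y)+\varepsilon\sum_{i<k}H_i(z_i)H_k(z_k)
\]
on the grid, by rationals, to accuracy $\varepsilon/(4m^2)$. The table is within $O(\varepsilon)$ of $\ell$. Its mixed difference across any two unfrozen indices of different modalities, multiplied by their signs, is nonnegative. This property can be checked on the table. We can therefore find a suitable frozen set and signs by trying the polynomially many candidates. From now on we use the table as the loss.

Enumerate the values of the frozen displacements. For each choice, order the remaining variables by $\sigma_{kj}d_{kj}$. Each cost term is constant, or involves one variable, or is a convex function of the difference of two variables with the same sign. So the points of finite cost form a sublattice, on which $-\sum_k\lambda_kc_k$ is supermodular.

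For fixed $u$, the frozen values confine $q_k^d(u_k)$ to a block of consecutive levels joined by unfrozen indices of one sign. With this block ordered by its sign, the map $d\mapsto q_k^d(u_k)$ preserves maxima and minima, because the indicators that define it are nested in $j$. The table is supermodular on the product of the blocks. Hence the entire penalized objective is supermodular.

Encode each variable by its level indicators. The bounds and difference constraints become fixed values and implications. A rational submodular function on a family of sets described in this way can be minimized in polynomial time \cite{Sch}. This computes $\Phi$.

\textbf{Balanced losses and $\bar r$.} For the grid problems, linear programming duality gives $\bar r(\rho)=\min_{\lambda\ge0}\{\Phi(\lambda)+\lambda\cdot\rho\}$. Since $\Phi\ge L_m(0)$ and $\bar r\le L_m(0)+1$, a minimizer has $\lambda\cdot\rho\le1$. Rounding each $\lambda_k\rho_k$ up to a positive multiple of $\varepsilon/K$ raises the objective by at most $\varepsilon$. So $O(K/\varepsilon)^K$ evaluations of $\Phi$ suffice.
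\end{proof}

\section{Technical Proofs: Hardness}

\subsection{A Copula with Prescribed Interactions}

Below, ``polynomial'' refers to the size of a graph, and constants may depend on $\ell$ and $K$. Let $P_k$ be uniform on $n_k\le n$ rational \emph{sites} in $(0,1)$. We will construct a law of $(U,Y)$ with uniform ranks and a density that is constant on each of polynomially many boxes. To obtain an admissible input, spread each site over a short interval of length $\zeta$, keeping the intervals disjoint. The first paragraph of the proof of Lemma~\ref{lem:round} shows that this changes each risk by at most $\zeta$, which we take to be negligible.

A \emph{gap} $g=(k,j)$ lies between sites $j$ and $j+1$ of modality $k$. A shift is described by displacements $d_g$: a rank $u$ is sent above the gap exactly when $u>j/n_k-d_g$. Write $d_k$ for the block belonging to modality $k$. The divergence is the positive definite form $c_k(d)=n_k\sum_j(d_{kj}-d_{k,j-1})^2$, with zero boundary values. Cauchy--Schwarz and Assumption~\ref{as:lip} give
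\begin{equation}\label{eq:norms}
\|d_k\|_\infty^2\le c_k(d)\le4n^2\|d_k\|_\infty^2,\qquad|L(d)-L(d')|\le\min\{1,\|d-d'\|_\infty\}.
\end{equation}

A \emph{link} $e$ consists of two gaps $g(e),g'(e)$ in different modalities, one site in each other modality, and a label. Let $J_e$ be the mixed difference of $\ell$ across the two gaps, at those sites and that label. Suppose we have $M$ links with $|J_e|\ge J$, where $J>0$ is rational and $n$, $M$, $1/J$ are polynomially bounded. Let $\mathcal Y_0$ be the set of labels they use, and put
\[
\alpha=\frac1{4Kn},\qquad\theta=\min\Big\{1,\frac{J}{4|\mathcal Y_0|M(2n)^K}\Big\}.
\]
Every $d$ with $\|d\|_\infty\le\alpha$ is a valid shift.

\begin{lemma}[Encoding]\label{lem:encode}
Let $\eta\in(0,1]$ be an inverse-polynomial rational. One can compute rationals $L_0$ and $b=(b_g)$, with $\|b\|_1\le1$, that have the following properties.
\begin{enumerate}
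\item[(a)] Each $b_g$ is within $\eta^2$ of a weighted average of the increment of $\ell$ across $g$, taken over $\mathcal Y_0$ and the sites of the other modalities.
\item[(b)] Let $\gamma_e\in[0,\theta]$, and let $f_e,\tilde f_e:[-\alpha,\alpha]\to[-1,1]$ be piecewise linear and $\eta^{-1}$-Lipschitz, all given by rational data. Suppose that for each $e$ either both functions are nondecreasing or $\tilde f_e\equiv1$. Then one can construct, in polynomial time, a law of $(U,Y)$ such that for all $\|d\|_\infty\le\alpha$,
\[
\Big|L(d)-L_0-b\cdot d-\eta\sum_e\sign(J_e)\,\gamma_e\,f_e(d_{g(e)})\,\tilde f_e(d_{g'(e)})\Big|\le\eta^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The \emph{strip} of gap $(k,j)$ is the rank interval of radius $\alpha$ around $j/n_k$. The \emph{core} of a site is its rank interval with the strips removed, and has length at least $1/(2n)$. The strips of modality $k$ have total length $\beta_k\le1/(2K)$. Let $A_k$ and $B_k$ be the uniform laws on the union of its strips and the union of its cores. Start from
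\[
\Big(1-\sum_k\beta_k\Big)\bigotimes_kB_k+\sum_k\beta_k\,A_k\otimes\bigotimes_{i\ne k}B_i,
\]
with an independent label that is uniform on $\mathcal Y_0$. All ranks are uniform. The density is at least $1/(2|\mathcal Y_0|)$ wherever at most one coordinate is in a strip, and is zero elsewhere.

If $\|d\|_\infty\le\alpha$, displacement $d_g$ moves signed mass $d_g$ across $g$. The other coordinates of that mass lie in cores and do not move. The risk is therefore affine in $d$, with the averages in (a) as coefficients. Their absolute values sum to at most $1$ by Assumption~\ref{as:lip}. Approximate this affine function within $\eta^2/2$ by a rational $L_0+b\cdot d$ that satisfies (a), rounding the coefficients toward zero.

For a gap $g=(k,j)$ and a function $f$, define a signed measure $\nu_{g,f}$ on ranks. It has density $f'(s)$ at $j/n_k-s$ for $|s|\le\alpha$. It also has mass $f(-\alpha)$ spread uniformly on the core above $g$, and mass $-f(\alpha)$ spread uniformly on the core below. Its total mass is zero. Under displacement $d$ it sends mass $f(d_g)$ to the upper site and mass $-f(d_g)$ to the lower site.

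For each link, take the product of $\nu_{g(e),f_e}$, $\nu_{g'(e),\tilde f_e}$, the uniform laws on the cores of its sites, and the point mass at its label. Add $\mu_e$ times this product to the law. Two factors have zero mass, so no one-dimensional marginal changes. The risk changes by exactly $\mu_eJ_ef_e(d_{g(e)})\tilde f_e(d_{g'(e)})$.

Where two coordinates are in strips, the product has nonnegative density, by the hypothesis on $f_e,\tilde f_e$. Elsewhere its density is at most $(2n)^K/\eta$ in absolute value. The result is thus a probability law whenever all $\mu_e$ lie between $0$ and $\eta/(2|\mathcal Y_0|M(2n)^K)$. The number $\eta\gamma_e/|J_e|$ is at most half this bound. Approximating it by a rational $\mu_e$, with total error in the risk at most $\eta^2/2$, proves (b).
\end{proof}

The linear term is much larger than the interactions, and need not vanish for any choice of sites. Both reductions balance it against the divergence. Put $\lambda=2/\alpha^2$, and let $d^*$ be the rational maximizer of
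\[
\Gamma(d)=L_0+b\cdot d-\lambda\sum_kc_k(d).
\]
Stationarity says that $b_k=\lambda\nabla c_k(d^*)$. Equivalently, for every $\delta$,
\begin{equation}\label{eq:stat}
\lambda\big(c_k(d^*+\delta)-c_k(d^*)\big)=b_k\cdot\delta_k+\lambda c_k(\delta).
\end{equation}
Taking $\delta=-d^*$ gives $2\lambda c_k(d^*)=b_k\cdot d_k^*\le c_k(d^*)^{1/2}$. Hence
\begin{equation}\label{eq:small}
\|d_k^*\|_\infty\le c_k(d^*)^{1/2}\le\frac1{2\lambda}\le\frac\alpha2 .
\end{equation}
Near $d^*$, the function $\Gamma$ varies at order $\eta^2$ while the interactions vary at order $\eta$. The numbers $n$, $\lambda$ and $\theta$ do not depend on $\eta$, so we can choose $\eta$ last.

\subsection{Unbalanced Losses}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Form a signed multigraph on the pairs $(k,t)$ with $t\in(0,1)$. Whenever $i\ne k$ and $\partial_i\partial_k\ell(z,y)\ne0$ at an interior point, join $(i,z_i)$ and $(k,z_k)$ by an edge with the sign of this derivative. If every cycle had positive sign product, propagating signs from one vertex in each component would make $\ell$ balanced \cite{Har}. So there is a cycle of some length $p\ge2$ with negative sign product. It depends only on $\ell$.

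By continuity, we can surround its vertices by rational intervals $W_1,\dots,W_p$, disjoint within each modality, with the following property. For each edge of the cycle, there are a label and rational values of the remaining coordinates at which the mixed derivative keeps its sign and is bounded away from zero on $W_i\times W_{i+1}$. Here $W_{p+1}=W_1$.

Let $(V,E)$ be an instance of \textsc{Max-Cut}. Place $\Theta(|V|+|E|)$ equally spaced sites in each $W_i$, and add the finitely many auxiliary coordinate values as sites. We use only gaps that the auxiliary sites do not split. Give each vertex its own gap in $W_1$, and each edge its own gaps in $W_2,\dots,W_p$. For the edge $uv$, create $p$ links that follow the cycle from the gap of $u$, through the gaps of $uv$, to the gap of $v$. These links have $|J_e|=\Omega(n^{-2})$ and carry the signs of the cycle.

Put $H(s)=\sum_e\sign(J_e)s_{g(e)}s_{g'(e)}$ for $s_g\in[-1,1]$. It is multilinear, so it is maximized at a sign vector. Given $s_u$ and $s_v$, the best contribution of the path for $uv$ is $p$ if $s_u\ne s_v$, and $p-2$ otherwise. Thus
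\[
H^*=\max H=(p-2)|E|+2\,\mathrm{maxcut}(V,E).
\]

Apply Lemma~\ref{lem:encode} with all $\gamma_e=\theta$. At gap $g$ use the function $(d_g-d_g^*)/\eta$, clipped to $[-1,1]$. Set every penalty to $\lambda$. By \eqref{eq:norms}, a shift with $\|d\|_\infty>\alpha$ pays more than $2$ and is worse than $d=0$. Every other shift has penalized value at most $\Gamma(d^*)+\eta\theta H^*+\eta^2$.

Conversely, let $\eta\le\alpha/2$ and take $d=d^*+\eta s$ with $s$ optimal. Then $\|d\|_\infty\le\alpha$ by \eqref{eq:small}. Also $\Gamma(d)\ge\Gamma(d^*)-4\lambda Kn^2\eta^2$ by \eqref{eq:stat} and \eqref{eq:norms}. Therefore
\[
|\Phi-\Gamma(d^*)-\eta\theta H^*|\le(1+4\lambda Kn^2)\eta^2 .
\]
Choose an inverse-polynomial $\eta$ that makes the right side at most $\eta\theta/10$. An approximation of $\Phi$ within $\eta\theta/10$ then determines the integer $H^*$.

Finally, for any vector of penalties we have $r(\rho)-\lambda\cdot\rho\le\bar r(\rho)-\lambda\cdot\rho\le\Phi(\lambda)$. In $\Phi$ we need only consider shifts whose total penalty is at most $1$. Rounding their budgets up shows that the left side comes within $\varepsilon$ of $\Phi(\lambda)$ as the $\lambda_k\rho_k$ range over the positive multiples of $\varepsilon/K$ up to $1+\varepsilon$. So $\Phi$ reduces to each of $r$ and $\bar r$.
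\end{proof}

\subsection{Hard Budgets}

\begin{proof}[Proof of the hardness statement in Theorem~\ref{thm:main}(ii)]
We use only that $\ell$ is not separable. After renaming the modalities and possibly reflecting $z_2$, we have $\partial_1\partial_2\ell(\cdot,y)>0$ on an open set, for some label $y$. On this set $\partial_1\ell$ is locally strictly monotone in $z_2$, so its zero set is nowhere dense. The same holds for $\partial_2\ell$. Hence there are rational intervals $W_1,W_2$ and rational values of the other coordinates where all three derivatives are bounded away from zero. Use only the label $y$, and give each other modality a single site and budget $1$.

\textbf{Step 1: The combinatorial problem.} Let $(V,E,t)$ be an instance of \textsc{Clique}. Put $t_1=t\ge2$ and $t_2=\binom t2$, and assume $t_1\le|V|$ and $t_2\le|E|$. Place equally spaced sites in $W_1$ and $W_2$ so that the gaps of modality $1$ are indexed by $G_1=V$ and those of modality $2$ by $G_2=E$. Let $G=|V|+|E|$, and define
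\[
H(s)=\sum_{v\in V}\ \sum_{e\in E:\,v\in e}s_vs_e,\qquad
\Pi=\Big\{s\in[0,1]^G:\ \sum_{g\in G_k}s_g=t_k\text{ for }k=1,2\Big\}.
\]
The function $H$ is bilinear, and $\Pi$ is a product of two polytopes with $0/1$ vertices. So $H^*=\max_\Pi H$ is an integer, and it equals $2t_2$ exactly when there is a clique of size $t$. On $[0,1]^G$ we have $0\le H\le2G$, and $H$ is $G$-Lipschitz for the $\ell_1$ norm.

\textbf{Step 2: The instance.} Every link has $J_e=\Omega(n^{-2})$, with positive sign. For small $\eta$, Lemma~\ref{lem:encode}(a) shows that $|b_g|=\Omega(1/n)$ and that $b_g$ has constant sign within each modality. Write $d=d^*+\delta$, and change variables to
\[
s_g=\frac{t_k}{|G_k|}+\frac{|b_g|\,\delta_g}{\eta}\quad(g\in G_k),
\qquad\text{so that}\qquad
|b_k\cdot\delta_k|=\eta\Big|\sum_{g\in G_k}s_g-t_k\Big|.
\]
Let $\hat s$ be $s$ clipped to $[0,1]^G$, and put $\gamma=\theta/(2G)$. We apply Lemma~\ref{lem:encode} with two types of link. For each incidence $v\in e$, use the functions $\hat s_v$ and $\hat s_e$ with weight $\gamma$. For each gap $g$, use the function $(1-|s_g-\hat s_g|)_+$, paired with the constant $1$ at any gap of the other modality, with weight $\theta$. All these functions are $\eta^{-1}$-Lipschitz in $d_g$, since $|b_g|\le1$.

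Set $\rho_k=c_k(d^*)$ for $k=1,2$. These budgets are at least inverse polynomial, uniformly in small $\eta$, because $|b_g|=\lambda|\partial_gc_k(d^*)|\le8n\lambda\sqrt{\rho_k}$.

\textbf{Step 3: Upper bound.} A feasible $d$ has $\|d\|_\infty\le\alpha$ by \eqref{eq:norms} and \eqref{eq:small}. It has $b_k\cdot\delta_k\le0$ by \eqref{eq:stat}. Thus $L(d)\le L_0+b\cdot d^*+\eta\Psi(s)+\eta^2$, where
\[
\Psi(s)=-\sum_{k=1,2}\Big|\sum_{g\in G_k}s_g-t_k\Big|+\theta\sum_g\big(1-|s_g-\hat s_g|\big)_++\gamma H(\hat s).
\]
If $|s_g-\hat s_g|\ge1$ for some $g$, then $\Psi(s)\le\theta(G-1)+2G\gamma=\theta G$. Otherwise, $\theta\le1$ and the triangle inequality give
\[
\Psi(s)\le\theta G-\theta D+\gamma H(\hat s),\qquad D=\sum_{k=1,2}\Big|\sum_{g\in G_k}\hat s_g-t_k\Big|.
\]
The point $\hat s$ is within $\ell_1$ distance $D$ of $\Pi$, so $H(\hat s)\le H^*+GD$. In both cases $\Psi(s)\le\theta G+\gamma H^*$.

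\textbf{Step 4: Lower bound.} Take an optimal $s\in\Pi$ and the corresponding $\delta$. Then $\|\delta\|_\infty=O(n\eta)$, so Lemma~\ref{lem:encode} applies to $d^*+\delta$ for small $\eta$. Since $b_k\cdot\delta_k=0$, it gives
\[
L(d^*+\delta)\ge L_0+b\cdot d^*+\eta(\theta G+\gamma H^*)-\eta^2 .
\]
By \eqref{eq:stat}, $c_k(d^*+\delta)=\rho_k+c_k(\delta)$. Multiplying the $k$th block by $(1+c_k(\delta)/\rho_k)^{-1/2}$ makes it feasible. This moves it by at most $c_k(\delta)/\rho_k\le\poly(n)\eta^2$, and by \eqref{eq:norms} the risk changes by no more. Together with Step~3,
\[
\big|r(\rho)-L_0-b\cdot d^*-\eta\theta G-\eta\gamma H^*\big|\le\poly(n)\,\eta^2,
\]
with a polynomial that does not depend on $\eta$. For a small enough inverse-polynomial $\eta$, an approximation of $r(\rho)$ within $\eta\gamma/10$ determines $H^*$.
\end{proof}

\subsection{Consequences for Fusion Heads}

\begin{proof}[Proof of Corollary~\ref{cor:late}]
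For $i\ne k$,
\[
\partial_i\partial_k\ell=2\,\partial_ih\,\partial_kh+2(h-y)\,\partial_i\partial_kh .
\]
If $h$ is additive, this is $2h_i'h_k'$. The loss is then balanced with $\sigma_k=\sign h_k'$, choosing either sign at zeros, and it is not separable if two components are nonconstant. If $h$ is not additive, then $\partial_i\partial_kh(z)\ne0$ at some interior point. For a large integer $B$, the labels $B$ and $-B$ give opposite signs at that point, so the loss is not balanced. Apply Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:early}]
Given a graph on $K$ vertices with edge set $E$, put
\[
h(z)=\frac1{2|E|}\sum_{ik\in E}(z_i+z_k-2z_iz_k)
\]
and $y=0$. Then $\ell=h^2$ satisfies Assumption~\ref{as:lip}. The function $h$ is multilinear and nonnegative on the cube. Its maximum is $c/2$, where $c\ge1/2$ is the largest fraction of edges in a cut. Let each $P_k$ be uniform on $[0,\zeta]\cup[1-\zeta,1]$. Conditioning on either interval has divergence $1$, so $c^2/4-\zeta\le r\le\bar r\le c^2/4$. It is NP-hard to approximate $c$ within any ratio better than $16/17$ \cite{Has}. Taking $\zeta$ and $\varepsilon_0$ to be small constants proves the claim.
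\end{proof}

\end{document}
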